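# How Much Memory Does a CVaR Constraint Need? Tight Bounds for Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe reinforcement learning often constrains the conditional value at risk (CVaR) of the discounted cost sum. Many methods enforce this constraint with a policy that sees only the current state, although an optimal policy may need to remember the cost already incurred. We determine, up to logarithmic factors in the memory, the reward lost by the best policy with $M$ memory states. The setting is a finite ergodic decision process with a binding constraint and effective horizon $H$. For rational costs, such as collision indicators, the loss is of order $\sqrt{H\delta/M}$ up to an additive constant, where $\delta$ is the distance from the limit value to the nearest fraction with denominator at most $M$. A bounded loss therefore requires $H^{1/3+o(1)}$ memory states at almost every limit value, but only $O(\log H)$ at a rational one. For finitely many real cost values, under nondegeneracy conditions, the exponent is $r/(2r+2)$, where $r$ is the rank of a lattice generated by the costs. For costs with a bounded density it is $1/2$. The lower bounds hold for all randomized finite-memory policies, and a single saturating counter attains them.

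## I. INTRODUCTION

A robot that is safe on average can still be unsafe on the runs that matter. For this reason, safe reinforcement learning (RL) often constrains the upper tail of the accumulated cost. Kim and Oh [1] proposed TRC, a trust-region method that maximizes the return subject to a bound on the CVaR of the discounted cost sum. Like the related methods in [2], [3], TRC uses a Gaussian formula for CVaR and trains a policy that depends only on the current state.

A CVaR constraint, however, concerns the whole trajectory. Consider two robots in the same position, one of which has had an unusual number of collisions. That robot should slow down, while the other can afford to speed up. Such corrections narrow the distribution of the cost sum, so its mean can be placed closer to the limit. A policy without memory cannot tell the two robots apart and must keep a safety margin instead.

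The exact remedy is to append the accumulated cost, a real number, to the state [4]–[6]. This leaves open what happens between no memory and unlimited memory. How much reward does each additional memory state recover? Is a discretized budget the best thing to store?

We answer these questions for long horizons $H=1/(1-\gamma)$. The answer depends on the arithmetic of the costs and of the limit value $d$, as shown in Table I.

**TABLE I.** Loss of return with $M$ memory states, ignoring additive constants and logarithmic factors in the memory. The return itself is of order $H$. Section IV gives the precise hypotheses.

| Costs | Limit value | Loss | States for bounded loss |
|---|---|---|---|
| Rational | Rational | Bounded once $M\gtrsim\log H$ | $\Theta(\log H)$ |
| Rational | Almost every | $\sqrt H\,M^{-3/2}$ | $H^{1/3+o(1)}$ |
| Real, rank $r$ | Almost every | $\sqrt H\,M^{-1-1/r}$ | $H^{r/(2r+2)+o(1)}$ |
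| Bounded density | Any | $\sqrt H\,M^{-1}$ | $H^{1/2+o(1)}$ |

The paper makes three contributions. First, it proves lower bounds for every randomized finite-memory policy, with no assumption on what the memory stores or how fast it mixes. These bounds apply to each decision process satisfying the hypotheses, rather than to a specially built hard instance. Second, it constructs matching controllers, whose counter spacing is chosen by Diophantine approximation. Third, it shows that the same bounds hold for the true CVaR and for its Gaussian surrogate. Estimating CVaR exactly therefore does not remove the loss of order $\sqrt H$ that a memoryless policy incurs.

## II. RELATED WORK

Methods for CVaR constraints can be divided by what the policy observes: *memoryless* methods and *augmented-state* methods.

Memoryless methods include [1]–[3], which use a mean plus a multiple of the standard deviation. Yu et al. [7] support Gaussian evaluation of a fixed stationary policy with a central limit theorem. Mannor and Tsitsiklis [8] show that remembering the accumulated reward can strictly help under mean-variance criteria.

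Augmented-state methods go back to Bäuerle and Ott [4] for CVaR. They have been developed for CVaR constraints [5], spectral risk constraints [6], [9], and almost-sure constraints [10]. Muni et al. [11] analyze CVaR learning on a discretized budget. Křetínský and Meggendorfer [12] characterize the memory needed for CVaR of reachability and mean-payoff objectives, where fluctuations of order $\sqrt H$ are invisible. To our knowledge, no earlier work gives matching bounds on memory and reward for a CVaR constraint on a discounted sum.

Several ingredients of our proofs come from elsewhere. Steering a budget with actions of opposite drift gives constant regret in resource allocation [13], and related feedback on a promised utility is used in discounted mechanism design [14]. Those controllers have unrestricted memory. Our stability estimate is the drift argument of Hajek [15]. Replacing real weights by integers through simultaneous approximation is familiar from Frank and Tardos [16]. The lower bounds are in the spirit of finite-memory testing [17] and of the limit on the precision of a finite-state clock [18].

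## III. BACKGROUND

### A. Constrained Markov Decision Process

A constrained Markov decision process (CMDP) has finite state and action sets $\mathcal S,\mathcal A$, an initial distribution, and a discount factor $\gamma=1-1/H$. After taking action $a$ in state $s$, the agent receives a reward $R(s,a)\in[0,1]$. It observes a cost $c\in[0,1]$ and a next state $s'$, drawn jointly from $\mathcal P(\cdot|s,a)$. For a policy $\pi$, define

$$J(\pi):=\mathbb E\sum_{t\ge0}\gamma^tR(s_t,a_t),\qquad C_\pi:=\sum_{t\ge0}\gamma^tc_t,\qquad X:=C_\pi-dH .$$

The following assumption is in force throughout.

**Assumption 1.** Every deterministic stationary policy induces an irreducible chain on $\mathcal S$.

We use standard facts about average rewards [19], [20]. Let $f(d)$ be the largest average reward of a stationary policy whose average cost is at most $d$. The function $f$ is concave and piecewise linear. Fix a linear piece $[d_-,d_+]$ with slope $\lambda>0$, and let $d\in(d_-,d_+)$. Apart from finitely many breakpoints, this covers all feasible limit values at which the constraint binds.

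The optimality equation for the reward $R-\lambda c$ gives a function $w$ on $\mathcal S$ such that

$$\Gamma(s,a):=f(d)-\lambda d+w(s)-R(s,a)+\mathbb E[\lambda c-w(s')\mid s,a]$$

satisfies $\min_a\Gamma(s,a)=0$ in every state. An action is *tight* if $\Gamma(s,a)=0$. The endpoints of the linear piece are attained by deterministic policies $\pi_-$ and $\pi_+$, with average costs $d_-$ and $d_+$. By irreducibility, both use only tight actions. Summing the definition of $\Gamma$ along a trajectory gives, uniformly over all policies,

$$J(\pi)=Hf(d)+\lambda\,\mathbb EX-\mathbb E\sum_{t\ge0}\gamma^t\Gamma(s_t,a_t)+O(1).\tag{1}$$

### B. Conditional Value at Risk

Fix a risk level $\alpha\in(0,1)$. We use the dual form [21]

$$\mathrm{CVaR}_\alpha(X)=\max\{\mathbb E[YX]:0\le Y\le1/\alpha,\ \mathbb EY=1\}.$$

Adding a constant to $X$ adds the same constant to CVaR. Beyond this, we need only two properties:

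$$\mathrm{CVaR}_\alpha(X)\le\frac{\|X\|_2}{\sqrt\alpha},\qquad\quad \mathrm{CVaR}_\alpha(X)\le0\ \Rightarrow\ \mathbb E|X|\le-\frac{3\,\mathbb EX}{1-\alpha}.\tag{2}$$

The first follows from the Cauchy–Schwarz inequality. For the second, $Y=1$ gives $\mathbb EX\le0$. The choice $Y=1+(1-\alpha)(\mathbf 1_{X>0}-\Pr(X>0))$ then gives $(1-\alpha)\mathbb EX^+\le-\mathbb EX$, and $|X|=2X^+-X$.

The Gaussian surrogate $\mathbb EX+k\,\mathrm{Std}(X)$ with $k>0$ has the same properties with other constants. Every result below therefore holds for it as well.

### C. Finite-Memory Controllers

An *$M$-state controller* has a memory $m_t\in\{1,\dots,M\}$. The law of $m_0$ may depend on $s_0$. The action is drawn from a law depending on $(s_t,m_t)$, and $m_{t+1}$ is drawn from a law depending on $(s_t,m_t,a_t,c_t,s_{t+1})$. These laws may depend arbitrarily on the CMDP, $d$, $\alpha$, and $H$. They do not depend on $t$, so a clock counts as memory. The case $M=1$ is the class of stationary policies.

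We study the problem

$$\text{maximize } J(\pi)\quad\text{s.t.}\quad\mathrm{CVaR}_\alpha(C_\pi)\le\frac d{1-\gamma}.\tag{3}$$

Let $V_\infty$ be its value over all history-dependent policies. Let $V_M$ be its value over $M$-state controllers, with $V_M=-\infty$ if none is feasible. The *loss* is

$$\Delta_M:=V_\infty-V_M .$$

Below, $K$ and $\kappa$ denote large and small positive constants that may change from line to line. They depend on the CMDP, $d$, and $\alpha$, but never on $H$ or $M$. All bounds hold for every $H\ge K$ and every integer $M\ge1$. Noninteger memory sizes are rounded up.

## IV. PROPOSED METHOD

This section first bounds the loss for rational costs, then treats real costs, and finally describes the controller that attains the bounds.

### A. Bounds for Rational Costs

Define

$$\delta(Q):=\min\{|d-p/q|:\ p,q\in\mathbb Z,\ 1\le q\le Q\}.$$

**Theorem 1.** *Suppose that the costs take finitely many rational values. For every $d\in(d_-,d_+)$,*

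$$\Delta_M\ge\kappa\sqrt{\frac{H\,\delta(KM)}M}-K,\qquad\quad\Delta_{KM\log H}\le K\sqrt{\frac{H\,\delta(M)}M}+K.$$

*The constants are uniform over compact subintervals of $(d_-,d_+)$.*

The proof is given in Appendix B. For almost every $d$, and for every algebraic irrational $d$, the theorems of Dirichlet, Khinchin, and Roth give $\delta(Q)=Q^{-2+o(1)}$ [22]. This yields the second row of Table I.

To see where the formula comes from, take a counter with spacing about $1/M$. It can subtract a nearby fraction $p/q$ exactly at each step. The remaining drift $\delta$ must be supplied by random ticks, which add variance $\delta/M$ per step. The safety margin must cover the resulting standard deviation $\sqrt{H\delta/M}$. The lower bound says that no other use of the memory does better.

### B. Bounds for Real Costs

Suppose now that the costs take finitely many real values. Suppose also that there are *no ties*: one state $s^\circ$ has exactly two tight actions, and every other state has one. This holds for almost every reward function. Otherwise $R-\lambda c$ would have a constant average on a two-dimensional face of the polytope of stationary state-action distributions.

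An *excursion* of type $\pm$ starts at $s^\circ$ and follows $\pi_\pm$ until it first returns. Let $\xi_\pm\in\mathbb Z\times\mathbb R$ record its length and its total undiscounted cost. The possible values of $\xi_-$ and $\xi_+$ generate an additive group $\Lambda$. This group is finitely generated and torsion-free, so we identify it with $\mathbb Z^r$ and call $r$ the *rank*.

Length and total cost extend to linear forms $\ell$ and $\chi$ on $\mathbb R^r$. The means $\mu_\pm:=\mathbb E\xi_\pm\in\mathbb R^r$ satisfy $\chi(\mu_\pm)=d_\pm\ell(\mu_\pm)$. They are therefore linearly independent, and $r\ge2$. Let $W_\pm\subseteq\mathbb R^r$ be the span of the differences between possible values of $\xi_\pm$.

**Assumption 2.** The costs take finitely many values and there are no ties. If $r\ge3$, then $W_-=W_+$ and

$$|\chi(n)|\ge\kappa|n|^{-r}\quad\text{for all }n\in\mathbb Z^r\setminus\{0\}\text{ with }\ell(n)=0.\tag{4}$$

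The equality $W_-=W_+$ holds, for example, if the cost is a function of the state and action and the two tight actions at $s^\circ$ reach the same next states. Condition (4) is automatic for $r=2$, and it holds for almost every choice of cost values by the Borel–Cantelli lemma. It also holds for all algebraic costs. Indeed, Schmidt's theorem [22] states that rationally independent real algebraic numbers $\theta_1,\dots,\theta_k$ satisfy $|\sum n_i\theta_i|\ge\kappa_\epsilon|n|^{1-k-\epsilon}$ for nonzero integer $n$, and here $k=r-1$.

**Theorem 2.** *Under Assumption 2, for almost every $d\in(d_-,d_+)$,*

$$\Delta_M\ge\frac{\kappa\sqrt H}{M^{1+1/r}(\log2M)^{r+5}}-K,\qquad\quad\Delta_{KM(\log2M)^2\log H}\le\frac{K\sqrt H}{M^{1+1/r}}+K.$$

The proof is given in Appendix C. The next result covers the two ends of Table I and does not use Assumption 2.

**Theorem 3.** *Let $d\in(d_-,d_+)$.*

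*(a) For arbitrary costs, $\Delta_{KM\log H}\le K\sqrt H/M+K$. If the cost has a bounded density conditionally on each $(s,a,s')$, then $\Delta_M\ge\kappa\sqrt H/M-K$.*

*(b) Suppose that the costs take finitely many values. Suppose also that, for some $\ell_0$, every policy started in any state has positive probability of incurring total cost above $d\ell_0$ in $\ell_0$ steps. Then $\Delta_M\ge\kappa\sqrt H\,e^{-KM}-K$.*

The proof is given in Appendix D. The hypothesis in (b) says that the limit cannot be enforced with certainty. Solving the three theorems for $M$ gives the following.

**Corollary 1.** *Fix a sufficiently large constant $K_0$, and let $M^*(H)$ be the least $M$ with $\Delta_M\le K_0$.*

1. *For rational costs and rational $d$, $M^*=O(\log H)$. Under the hypothesis of Theorem 3(b), $M^*=\Theta(\log H)$.*
2. *For rational costs and almost every $d$, including every algebraic irrational, $M^*=H^{1/3+o(1)}$.*
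3. *Under Assumption 2, $M^*=H^{r/(2r+2)+o(1)}$ for almost every $d$.*
4. *For costs with bounded conditional densities, $M^*=H^{1/2+o(1)}$.*

### C. Counter Controller

Let $\mathrm{rnd}(z)$ round $z$ at random to one of its neighboring integers, with mean $z$. Its variance is at most $\min(1,|z|)$.

For a real number $N\ge1$, an *$(N,v)$-code* assigns to every tight transition $(s,a,c,s')$ a possibly random integer $g$ such that

$$\frac gN=c-d+u(s')-u(s)+e,\qquad\mathbb E[e\mid s,a]=0,\quad\mathbb E[e^2\mid s,a]\le v.\tag{5}$$

Here $u$ is a function on $\mathcal S$, and $|u|$, $|e|$, and $v$ are at most $K$. The terms involving $u$ telescope along a trajectory, so only the error $e$ accumulates. All our upper bounds use Algorithm 1 and differ only in the code.

> **Algorithm 1: Counter controller**
>
> **Require:** Policies $\pi_\pm$, an $(N,v)$-code, a margin $\zeta>0$, and a range $B\in N^{-1}\mathbb Z$.
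>
> 1. Set $y_0=0$.
> 2. **For** $t=0,1,2,\dots$:
>    - Take $\pi_-(s_t)$ if $y_t>0$, and $\pi_+(s_t)$ otherwise.
>    - Compute the code $g_t$ of the observed transition.
>    - Set $G_t=g_t+\mathrm{rnd}(N\zeta)$, using fresh randomness.
>    - Let $y_{t+1}$ be $y_t+G_t/N$ clipped to $[-B,B]$.

Lemma 1 in Appendix A shows that this controller needs $O(N\log H)$ states and loses $O(1+\sqrt{Hv})$. Rounding each cost at random to an arbitrary grid gives $v\le N^{-2}$. A spacing matched to the costs and to $d$ reduces this to about $N^{-2-2/r}$.

## V. EXAMPLES

All four regimes occur in a CMDP with one state and two actions. The slow action gives reward $0$, and the fast action gives reward $1$ at a higher mean cost. Both actions are tight whenever $d$ lies between their mean costs.

Suppose first that the cost is a collision indicator, with probability $0.01$ under the slow action and $0.04$ under the fast one. At $d=0.025$, a bounded loss needs $\Theta(\log H)$ states. At $d=\sqrt2/50$, it needs $H^{1/3+o(1)}$ states. The bounds of Theorem 1 vary continuously with $d$, so this difference appears only as the horizon grows.

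Next, let the cost measure severity and take the values $0$, $1/\sqrt2$, and $1$, each with positive probability under both actions. The group $\Lambda$ is generated by $(1,0)$, $(1,1/\sqrt2)$, and $(1,1)$, so $r=3$. Almost every limit value needs $H^{3/8+o(1)}$ states. If the severity instead has a bounded density, the requirement is $H^{1/2+o(1)}$.

In each case, every feasible stationary policy loses at least $\kappa\sqrt H-K$.

## VI. CONCLUSIONS

We have determined the trade-off between memory and reward under a CVaR constraint, up to logarithmic factors in the memory. About $\frac12\log_2H$ bits always suffice for a bounded loss. For indicator costs and almost every limit value, about $\frac13\log_2H$ bits are necessary and sufficient.

The results concern known, finite, ergodic models with one constraint. We have not determined the exact logarithmic factors, or the exponent for discrete irrational costs that violate Assumption 2. Continuous actions and multiple constraints also remain open.

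## APPENDIX

We first prove one lemma for the upper bounds and two for the lower bounds. The theorems follow.

### A. Preliminary

**Lemma 1.** *Given an $(N,v)$-code, one can choose $\zeta$ and $B$ so that Algorithm 1 has at most $KN\log H$ states, is feasible for (3), and satisfies $J\ge Hf(d)-K(1+\sqrt{Hv})$.*

*Proof.* Assume for now that $\zeta\le(d-d_-)/2$. By (5),

$$G_t/N=c_t-d+\zeta+u(s_{t+1})-u(s_t)+e_t,$$

where the $e_t$ are bounded martingale differences with conditional variance at most $v+\zeta$. In particular, $|G_t/N|\le K$. We take $B$ larger than this bound.

By irreducibility, there is a function $u_-$ such that $c-d_-+u_-(s')-u_-(s)$ has conditional mean zero under $\pi_-$. Put $z_t=y_t-u(s_t)+u_-(s_t)$, which has bounded increments. If $y_t>0$, clipping can only lower $y_{t+1}$, so the conditional mean increment of $z_t$ is at most $d_--d+\zeta\le-\kappa$. If $y_t\le0$, then $z_{t+1}\le K$. For a small constant $\theta>0$, Taylor expansion therefore gives

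$$\mathbb Ee^{\theta z_{t+1}}\le(1-\kappa)\mathbb Ee^{\theta z_t}+K.$$

The same argument with $\pi_+$ controls the lower tail. Hence $\sup_t\mathbb Ee^{\theta|y_t|}\le K$, independently of $B$.

The overflow $o_t:=y_t+G_t/N-y_{t+1}$ is bounded and vanishes unless $|y_t|\ge B-K$. We can thus choose $B\le K\log H$ so that $\|o_t\|_2\le1/H$. The counter then has $2NB+1\le KN\log H$ states.

With $\tilde y_t=y_t-u(s_t)$, summation by parts gives

$$X+\zeta H=-\tilde y_0+\frac1H\sum_t\gamma^t\tilde y_{t+1}+\sum_t\gamma^to_t-\sum_t\gamma^te_t .$$

The first three terms have bounded $L^2$ norms. The last has second moment at most $(v+\zeta)\sum_t\gamma^{2t}$. Therefore

$$\|X+\zeta H\|_2\le K+\sqrt{Hv+H\zeta}.$$

Choose $\zeta H=K_1(1+\sqrt{Hv})$, with $K_1$ so large that the right side is at most $\sqrt\alpha\,\zeta H$. For large $H$, this respects the initial assumption on $\zeta$. Then (2) gives $\mathrm{CVaR}_\alpha(X)\le0$. Also $\mathbb EX\ge-2\zeta H$, and all actions are tight, so (1) gives the bound on $J$. ∎

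For any costs, $g=\mathrm{rnd}(N(c-d))$ is an $(N,N^{-2})$-code. Taking $N=\sqrt H$ shows that $V_\infty\ge Hf(d)-K$. Every feasible policy has $\mathbb EX\le0$, so (1) also gives $V_\infty\le Hf(d)+K$.

For the lower bounds, fix any feasible $M$-state controller and put

$$D:=1+\lambda|\mathbb EX|+\mathbb E\sum_t\gamma^t\Gamma(s_t,a_t).$$

By (1), $V_\infty-J\ge D-K$, so it suffices to bound $D$ from below.

The pair $(s_t,m_t)$ is a Markov chain with $M':=|\mathcal S|M$ states. Let $h(s,m)$ be the expectation of $\sum_t\gamma^t(c_t-d)$ starting from $(s,m)$, so that $|h|\le H$. Define

$$h_t:=h(s_t,m_t),\qquad\varepsilon_t:=c_t-d+\gamma h_{t+1}-h_t,\qquad A_t:=\sum_{k<t}\varepsilon_k .$$

The Bellman equation makes $A_t$ a martingale. Moreover,

$$E_t:=\sum_{k<t}(c_k-d)+h_t=h_0+A_t+\frac1H\sum_{k=1}^th_k.\tag{6}$$

For an integer $T\ge1$, the *windows* are the intervals $[jT,(j+1)T]$ with $0\le j<\lfloor H/T\rfloor$. For $\eta\in(0,1]$, a window is *quiet* if its $T$ actions are tight and any two values of $A_t$ in it differ by less than $\eta/2$.

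We use Burkholder's inequality [23]: a martingale $Z$ satisfies $\Pr\big(\sum_k(Z_{k+1}-Z_k)^2>a^2\big)\le K\sup_k\mathbb E|Z_k|/a$ for every $a>0$, with a universal constant.

**Lemma 2.** *With probability at least $3/4$, the following hold with constants independent of $T$ and $\eta$.*

1. *$|A_t|\le KD$ and $|h_t|\le KMD$ for all $t\le H$.*
2. *The sum over all windows of $(A_{(j+1)T}-A_{jT})^2$ is at most $KD^2$.*
3. *At most $KD^2/\eta^2$ windows are not quiet.*

*Proof.* By (2), $\mathbb E|X|\le KD$. The conditional expectation of $X$ at time $t$ is $Z_t=h_0+\sum_{k<t}\gamma^k\varepsilon_k$, so $\mathbb E|Z_t|\le KD$. Summation by parts writes $A_t$ as a nonnegative combination of the differences $Z_t-Z_j$, with total weight at most $\gamma^{-t}$. Since $\gamma^{-H}\le4$, we have $\mathbb E|A_t|\le KD$ for $t\le H$.

Define a *jump* to occur whenever $A$ has moved by at least $\eta/4$ since the previous jump, starting from time $0$. For large $K$, each of the following five events has probability at least $19/20$:

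- $|h_0|\le KD$, by Markov's inequality for $Z_0$.
- $\max_{t\le H}|A_t|\le KD$, by Doob's inequality.
- At most $KD$ actions before time $H$ are not tight, by Markov's inequality and the definition of $D$.
- Statement 2 holds, by Burkholder's inequality for $A$ sampled at the window endpoints.
- At most $KD^2/\eta^2$ jumps occur by time $H$, by Burkholder's inequality for $A$ sampled at the jumps and stopped at $\lfloor H\rfloor$.

Assume that all five occur. A window with no jump and only tight actions is quiet, which proves statement 3.

It remains to bound $h_t$. Every step up to time $H$ satisfies $|h_{k+1}-h_k|\le|\varepsilon_k|+2\le KD$. Erasing the loops of the path $(s_k,m_k)_{k\le t}$ leaves fewer than $M'$ such steps between its endpoints. Thus $|h_t|\le KMD$. ∎

Call a window *$\eta$-tracked* if its actions are tight and any two values of $E_t$ in it differ by less than $\eta$. In such a window, the state and memory encode the accumulated excess cost to precision $\eta$.

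**Lemma 3.** *Let $0<\eta\le1/M$ and $0<p\le1$. Suppose that, from every initial pair $(s,m)$, the interval $[0,T]$ fails to be $\eta$-tracked with probability at least $p$. Then*

$$D\ge\kappa\,\eta\sqrt{pH/T},$$

*where $\kappa$ does not depend on $\eta$, $p$, or $T$.*

*Proof.* We may assume that $D^2\le\kappa_1\eta^2H/T$ for a small constant $\kappa_1$, since otherwise there is nothing to prove. On the event of Lemma 2, the last term of (6) changes within a window by at most

$$KMDT/H\le K\kappa_1M\eta^2/D\le\eta/2.$$

Every quiet window is then $\eta$-tracked, so at most $KD^2/\eta^2$ windows fail.

By the Markov property, the number of failures stochastically dominates a binomial variable with $\lfloor H/T\rfloor$ trials and success probability $p$. It is therefore at least $\lfloor p\lfloor H/T\rfloor\rfloor$ with probability at least $1/2$. The two events intersect, so $pH/T\le KD^2/\eta^2+2$. Since $D/\eta\ge1$, the claim follows. ∎

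### B. Proof of Theorem 1

Let $b$ be a common denominator of the costs.

*Upper bound.* Let $p/q$ attain $\delta(M)$, and let $N$ be the least multiple of $bq$ with $N\ge M$. Then $N\le(b+1)M$. The integer

$$g=N(c-p/q)+\mathrm{rnd}\big(N(p/q-d)\big)$$

defines a code with $u=0$ and $v=\delta(M)/M$. Apply Lemma 1.

*Lower bound.* Multiply the costs, $d$, $h$, and $A$ by $b$. This preserves (6) and changes only the constants in Lemma 2. Since $|bd-p/q|\ge b\,\delta(bq)$, it suffices to treat integer costs.

Set $\eta=1/(32M')$. Dirichlet's theorem gives coprime $p,q$ with $1\le q\le128M'$ and $|qd-p|\le\eta/4$. Write $\delta=|d-p/q|$. Suppose, for a contradiction, that

$$D^2\le\kappa_1H\delta/M,\tag{7}$$

where $\kappa_1$ is a sufficiently small constant. Since $D\ge1$, this implies $H\delta\ge4$, and hence $H\ge q$.

Use windows of length $T=q$, and fix a trajectory in the event of Lemma 2. By (7), we have $|h_t|/H\le\delta/8$ and $|A_t|\le H\delta/8$ for $t\le H$. Define

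$$z_t:=h_t+\sum_{k<t}c_k-\frac{tp}q=h_0+t\Big(d-\frac pq\Big)+A_t+\frac1H\sum_{k=1}^th_k .$$

The windows cover at least $H/2$ steps. The values of $z$ at the start of the first window and the end of the last therefore bound an interval $I$ of length at least $H\delta/4\ge1$. Within a window, $z-A$ varies by at most $9q\delta/8<\eta/2$. In a quiet window, $z$ thus varies by less than $\eta$.

We next show that quiet windows can cover only a small part of $I$. Let $\mathcal F$ consist of the at most $M'$ values of $h$ and all their integer translates. Since the costs are integers, $z_t+tp/q\in\mathcal F$ for every $t$.

By averaging, some closed interval $U$ of length $1/q+2\eta$ contains at most $M'/q+1/16$ points of $\mathcal F$. This count is an integer, so it is at most $2M'/q$. Put

$$\mathcal Y:=(U\cap\mathcal F)+q^{-1}\mathbb Z .$$

Consider a quiet window starting at $t_0$. As $t$ runs through it, $tp/q$ takes every value in $q^{-1}\mathbb Z$ modulo $1$. Hence, for some $t$ in the window and some integer $k$, the number $z_{t_0}+tp/q-k$ lies in the central part of $U$ of length $1/q$. Then $z_t+tp/q-k\in U\cap\mathcal F$, so $z_t\in\mathcal Y$. The segment between $z_{t_0}$ and $z_{t_0+q}$ therefore lies within distance $\eta$ of $\mathcal Y$.

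The $\eta$-neighborhood of $\mathcal Y$ has period $1/q$ and density at most $4M'\eta=1/8$. It covers at most a quarter of $I$. The segments of all windows together cover $I$, so

$$\frac{3H\delta}{16}\le\sum_{j\text{ not quiet}}|z_{(j+1)q}-z_{jq}|\le\sum_{j\text{ not quiet}}\Big(|A_{(j+1)q}-A_{jq}|+\frac\eta2\Big)\le\frac{KD^2}\eta .$$

The last step uses the Cauchy–Schwarz inequality and statements 2 and 3 of Lemma 2. This contradicts (7) for small $\kappa_1$. Hence $D^2>\kappa_1H\delta/M$, and $\delta\ge\delta(KM)$ gives the bound.

The constants depend on $d$ only through its distance from $d_\pm$ in Lemma 1, which gives the stated uniformity. ∎

### C. Proof of Theorem 2

Let $x:=\chi-d\ell$ be the excess cost, viewed as a linear form on $\mathbb R^r$. Let $\Pi$ be the projection onto $\ker\ell\cap\ker\chi$ along $\mathrm{span}(\mu_-,\mu_+)$. It has rank $r-2$ and does not depend on $d$. Together, $x$, $\ell$, and $\Pi$ form a coordinate system on $\mathbb R^r$. Excursion lengths have exponential tails and $|\xi_\pm|\le K\ell(\xi_\pm)$, so $\xi_\pm$ have finite variance.

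**Lemma 4.** *For almost every $d$, there is $\kappa>0$ such that the following holds for all $T\ge2$. Every nonzero $n\in\mathbb Z^r$ with $|\ell(n)|\le T$ and $|\Pi n|\le\sqrt T$ satisfies*

$$|x(n)|\ge\omega(T):=\kappa\,T^{-r/2}(\log T)^{-2}.$$

*Proof.* If $\ell(n)=0$ and $|x(n)|\le1$, then $|n|\le K\sqrt T$, and (4) gives the claim.

For the remaining vectors, take $T=2^k$ and $\omega_k=T^{-r/2}k^{-2}$. Fix an integer $j$ with $1\le|j|\le T$. If $\ell(n)=j$ and $|x(n)|<\omega_k$ for some $d\in[0,1]$, then $|\chi(n)|\le|j|+1$. By comparison with volume, at most $K|j|T^{(r-2)/2}$ lattice points satisfy these conditions and $|\Pi n|\le\sqrt T$. Each excludes a set of $d$ of measure at most $2\omega_k/|j|$.

Summing over $j$, the excluded measure is at most $K/k^2$. By the Borel–Cantelli lemma, almost every $d$ is excluded for only finitely many $k$. Almost every $d$ also has $x(n)\ne0$ for all $n\ne0$. Decreasing $\kappa$ handles the finitely many remaining vectors and the values of $T$ between powers of two. ∎

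*Upper bound.* We use Mahler's transference theorem [24, Ch. VIII] in the following form. If a symmetric convex body in $\mathbb R^r$ contains no nonzero integer point, then there are $r$ linearly independent linear forms with integer coefficients whose absolute values on the body are at most a constant depending only on $r$.

By Lemma 4, this applies to the body

$$\{n:\ |x(n)|\le\omega(T)/2,\ |\ell(n)|\le T,\ |\Pi n|\le\sqrt T\}.$$

Each of the resulting forms can be written as

$$\varphi=Nx+\beta\ell+\psi\circ\Pi,\qquad|N|\le\frac K{\omega(T)},\quad|\beta|\le\frac KT,\quad\|\psi\|\le\frac K{\sqrt T}.$$

Their determinant is a nonzero integer, so $1\le KT^{-r/2}\max|N|$. After a change of sign, one of them has $N\ge\kappa T^{r/2}$. Fix this form and take $T=(K_1M)^{2/r}$ with $K_1$ large. Then

$$M\le N\le KM(\log2M)^2 .$$

For each state $s$, fix a possible tight path from $s$ to $s^\circ$, empty when $s=s^\circ$. Let $P(s)=(P_1(s),P_2(s))$ be its length and cost. To a tight transition $(s,a,c,s')$, associate

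$$n:=(1,c)+P(s')-P(s).$$

This vector belongs to $\Lambda$. Indeed, after prefixing a tight path from $s^\circ$ to $s$, it is the difference of two closed walks at $s^\circ$. It takes finitely many values, and its sum over an excursion is $\xi_\pm$.

Let $U(s)$ be the expected sum of $\Pi n$ from $s$ until $s^\circ$ is reached using tight actions, with $U(s^\circ)=0$. Then $\Pi n+U(s')-U(s)$ has conditional mean zero for every tight pair $(s,a)$. At $s^\circ$, this holds for both actions because $\Pi\mu_\pm=0$.

Set $g=\varphi(n)+\mathrm{rnd}(-\beta)$. Direct substitution gives (5) with

$$u=P_2-dP_1+\frac{\beta P_1-\psi(U)}N,\qquad e=\frac{\psi\big(\Pi n+U(s')-U(s)\big)+\mathrm{rnd}(-\beta)+\beta}N .$$

Both are bounded. The error $e$ has conditional mean zero and conditional second moment at most $K/(N^2T)\le KM^{-2-2/r}$. Lemma 1 gives the upper bound.

*Lower bound.* We verify the hypothesis of Lemma 3. Let $T$ be a large integer and $L=\sqrt T\log T$. Start from any pair $(s,m)$, and let $t_0$ be the first visit to $s^\circ$.

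Generate the trajectory after $t_0$ from two independent sequences of independent excursions, one sequence of each type. As long as all actions are tight, the $i$th use of $\pi_\pm(s^\circ)$ follows the $i$th excursion of that type. Let $S_i^\pm\in\mathbb Z^r$ be the partial sums, and define

$$\mathcal G:=\{|S_i^\pm-i\mu_\pm|\le L\text{ for both signs and all }i\le T\}.$$

By Kolmogorov's inequality, $\Pr(\mathcal G)\to1$ as $T\to\infty$. The probability that the first $T$ actions are tight and $t_0>T/2$ tends to zero. Both limits are uniform over controllers. It remains to bound the probability of the event $\mathcal T$ that $\mathcal G$ holds, $t_0\le T/2$, and $[0,T]$ is $\eta$-tracked.

*Step 1: the trajectory visits many lattice points.* On $\mathcal T$, a visit to $s^\circ$ at time $t\in[t_0,T]$ has a displacement $n=S_i^-+S_j^+$ with $\ell(n)=t-t_0$ and $|\Pi n|\le KL$. Any $k$ consecutive excursions among the first $T$ last at most $K(k+L)$ steps. Hence at least $\kappa T$ visits satisfy

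$$T/4\le\ell(n)\le T/2,\qquad|\Pi n|\le KL,\tag{8}$$

and each has $i+j\ge\kappa T$. Their displacements are distinct, since their lengths are.

*Step 2: the memory allows at most $M$ of them.* Tracking requires

$$|x(n)+h(s^\circ,m')-h_{t_0}|<\eta\quad\text{for some }m'\in\{1,\dots,M\}.\tag{9}$$

Take $\eta=\min\{1/M,\ \omega(KT\log^2T)/2\}$. By Lemma 4, two distinct lattice points satisfying (8) have values of $x$ at least $2\eta$ apart. The set $\mathcal N$ of lattice points satisfying (8) and (9) thus has at most $M$ elements. This set is determined at time $t_0$, so it is independent of the two sequences.

*Step 3: each point is unlikely to be visited.* For a fixed $n$, let $\mathcal B_n$ be the event that $\mathcal G$ holds and $S_i^-+S_j^+=n$ for some $i,j\le T$ with $i+j\ge\kappa T$. We claim that

$$\Pr(\mathcal B_n)\le KT^{1-r/2}\log^2T.\tag{10}$$

For $r=2$ this is trivial. Otherwise, write $W=W_-=W_+$ and $k=\dim W$. Since $\xi_\pm-\mu_\pm\in W$ and the excursions generate $\Lambda$, we have $W+\mathrm{span}(\mu_-,\mu_+)=\mathbb R^r$. Every pair $(i,j)$ contributing to $\mathcal B_n$ satisfies

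$$i\mu_-+j\mu_+\in n+W,\qquad|i\mu_-+j\mu_+-n|\le2L.$$

These pairs lie in an affine subspace of $\mathbb R^2$ of dimension $k+2-r$, within a ball of radius $KL$. There are at most $KL^{k+2-r}$ of them.

A lattice random walk whose step differences span a space of dimension $k$ has point probabilities at most $Ki^{-k/2}$ after $i$ steps [25]. Apply this to the longer of the two sums, conditionally on the other. Each pair $(i,j)$ then has probability at most $KT^{-k/2}$, and a union bound proves (10).

*Step 4: conclusion.* On $\mathcal T$, at least $\kappa T$ of the events $\mathcal B_n$ with $n\in\mathcal N$ occur. Markov's inequality gives

$$\Pr(\mathcal T)\le KMT^{-r/2}\log^2T .$$

Take $T=\lceil(K_1M\log^22M)^{2/r}\rceil$ with $K_1$ large. Then $[0,T]$ is $\eta$-tracked with probability at most $1/2$, and $\eta\ge\kappa M^{-1}(\log2M)^{-r-4}$. Lemma 3 yields

$$D\ge\kappa\sqrt H\,M^{-1-1/r}(\log2M)^{-r-5}.\qquad∎$$

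### D. Proof of Theorem 3

(a) The upper bound is Lemma 1 with the $(M,M^{-2})$-code $g=\mathrm{rnd}(M(c-d))$.

For the lower bound, let $K_1\ge1$ bound the conditional densities, and take $T=1$ and $\eta=1/(4K_1M)$. Given $(s,m,a,s')$, tracking requires $c$ to lie within $\eta$ of one of the $M$ numbers $d+h(s,m)-h(s',m')$. This has probability at most $2K_1M\eta=1/2$. Lemma 3 gives $D\ge\kappa\sqrt H/M$.

(b) There are finitely many deterministic policies for $\ell_0$ steps, and every randomized policy is a mixture of them. Hence there is $\kappa_0\in(0,1)$ such that, whatever the past, the next $\ell_0$ steps have total cost at least $d\ell_0+\kappa_0$ with probability at least $\kappa_0$.

Take $T=\ell_0M'$ and divide $[0,T]$ into $M'$ blocks. With probability at least $\kappa_0^{M'}$, every block has this excess. Two of the $M'+1$ block endpoints share the same pair $(s,m)$, and thus the same value of $h$. Between them, $E_t$ increases by at least $\kappa_0$. Lemma 3 with $\eta=\kappa_0/M$ and $p=\kappa_0^{M'}$ gives $D\ge\kappa\sqrt H\,e^{-KM}$. ∎
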